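# CONVERGENCE IN TWO-SIDED ATTENTION MARKETS: A SHORT PROOF FROM ONE INEQUALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why does an attention market settle down when part of its feedback arrives an epoch late? Anonymous (2026) proved that the joint dynamics of users, creators and a recommender system minimize a potential whenever that potential is convex. Their proof imports a mirror descent theorem for the undelayed dynamics and develops a separate Bregman proximal analysis for the delayed ones.

We give one short proof for both. It shows that the Kullback–Leibler (KL) divergence from a minimizer is at most a fixed convex combination of its two previous values. This yields the whole global convergence theorem, including non-unique and boundary minimizers, with a slightly better constant. The same estimate gives the local convergence theorem without its step-size restriction.

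## 1 Introduction

A creator who gains exposure on a platform invests more in quality, and better content earns further exposure. Anonymous (2026), henceforth *the source*, describes this loop by a potential function. Its main convergence result (Theorem 4 there) says that a convex potential is minimized at rate $O(1/T)$ from any interior starting point. The difficult case is the one in which the next exposure depends on two earlier exposures. The source handles it with a Lyapunov function built from the creators' response curves, whose behavior at the boundary of the simplex must then be controlled. Does the delay require this machinery?

It does not. Convexity lets us remove the response curves from the estimate at every step. If $k_t$ is the KL divergence from a minimizer to the exposure at epoch $t$, what remains is

$$\eta\cdot(\text{optimality gap at epoch } t+1)+k_{t+1}\le(1-\theta)k_t+\theta k_{t-1},$$

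with constants $\eta>0$ and $0\le\theta<1$. The undelayed dynamics have $\theta=0$.

We make three contributions. First, we write all the dynamics as one recurrence, from which the source's equivalence results can be read off (Theorem 1). Second, we prove the global theorem from the inequality above (Theorem 2). Third, we obtain the local theorem under weaker hypotheses (Theorem 3). No result of the source is assumed. Beyond elementary calculus and convexity, we use only Pinsker's inequality: $\|u-x\|_1^2\le2\,\mathrm{KL}(u\|x)$ for probability vectors $u,x$.

### 1.1 Related Work

**Attention markets.** The model, the potential and the theorems reproved here come from the source, which is the closest work and contains the only proof of the full theorem that we know. Zhu et al. (2025) studied the same model and analyzed its mirror descent cases. Two of our ingredients also appear in the source. Its Appendix F splits the potential into an entropy term and a response term. Its Equation (34) compares the two associated divergences, but only to bound the initial value of its Lyapunov function. Our simplification comes from making that comparison at each step, before choosing a Lyapunov function.

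**Multiplicative updates.** Telescoping KL divergences goes back at least to Arimoto (1972). Our Lemma 2 is a form of the three-point argument of Chen & Teboulle (1993), which Birnbaum et al. (2011) used for market dynamics. Faust et al. (2023) give a related Bregman treatment of difference-of-convex iterations. For iterations without delay, Hayashi (2023, Theorems 2–3) proves local rates on KL neighborhoods under conditions like those of our Theorem 3.

**Delayed iterations.** Chraibi et al. (2024, Lemma 2) bound the divergence to a new iterate by the average divergence to older ones, and our key inequality is a weighted counterpart of theirs. Their convergence theorem assumes a unique minimizer and a step size strictly below the inverse smoothness constant. We need to allow several minimizers and the endpoint step size (Remark 1). Sequences bounded by convex combinations of their predecessors were studied by Copson (1970); we prove directly the small case we use.

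## 2 The Market Model

There are $n\ge2$ creators. Let $\Delta$ be the probability simplex in $\mathbb R^n$ and $\Delta^\circ$ its relative interior. Products and powers of vectors are coordinatewise, and $\propto$ means equality up to a positive scalar. Fix a social influence parameter $0\le r<1$, ranking exponents $\alpha,\beta\ge0$, and weights $\mu\in\Delta^\circ$.

Starting from positive initial values, the exposure $s^t\in\Delta^\circ$, quality $q^t$ and visibility $v^t\in\Delta^\circ$ obey

$$s^t\propto v^t(\phi^{t-1})^r,\qquad q_j^t=\zeta_j(s_j^t),\qquad v^t\propto\mu\,(q^{t-1})^\alpha(\phi^{t-1})^\beta\qquad(t\ge1).\tag{1}$$

The popularity $\phi^t\in\Delta^\circ$ follows either *proportional response* (PR) or *equilibrium response* (ER):

$$\text{PR: }\ \phi^t\propto v^tq^t(\phi^{t-1})^r,\qquad\qquad\text{ER: }\ (\phi^t)^{1-r}\propto v^tq^t.\tag{2}$$

Each response $\zeta_j:(0,1]\to(0,1]$ is continuous and nondecreasing, with $\int_0^1|\log\zeta_j|<\infty$. This includes the strictly increasing best responses of the source as well as constant quality.

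**Definition 1 (Equilibrium).** A triple $(\phi,v,q)$ left unchanged by (1)–(2) is a *two-sided attention market equilibrium* (2SAME).

## 3 The Potential Function and Mirror Descent

Set $A=r+\alpha+\beta$ and $L=1-r-\beta$. With $0\log0=0$, define

$$w(s)=\sum_js_j\log s_j,\qquad G(s)=\sum_j\Big(s_j\log\mu_j+A\int_0^{s_j}\log\zeta_j(z)\,dz\Big),\qquad\Phi=Lw-G.\tag{3}$$

The potential $\Phi$ is the source's $\Phi_{\rm BR}$, or its $\Phi_0$ when quality is constant. All three functions are continuous on $\Delta$ and continuously differentiable on $\Delta^\circ$. Both $w$ and $G$ are convex, because their summands have nondecreasing derivatives. For $u\in\Delta$ and $x\in\Delta^\circ$, write

$$D_f(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle.$$

Then $D_w(u,x)=\mathrm{KL}(u\|x)$, and $D_f\ge0$ whenever $f$ is convex on $\Delta$.

Two parameters distinguish the dynamics. For PR, put $\eta=1$ and $\rho=0$. For ER, put $\eta=1/(1-r)$ and $\rho=\alpha r/A$, with $\rho=0$ if $A=0$. In every case,

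$$\eta L\le1,\qquad0\le\rho\le r.\tag{4}$$

We write $a\equiv b$ when $a-b$ is a multiple of the all-ones vector $\mathbf 1$.

**Lemma 1 (Exposure recurrence).** *Under either dynamic,*

$$\nabla w(s^{t+1})\equiv(1-\eta L)\nabla w(s^t)+\eta(1-\rho)\nabla G(s^t)+\eta\rho\,\nabla G(s^{t-1})\tag{5}$$

*for $t\ge2$. If $\rho=0$, the last term is absent and (5) holds for $t\ge1$.*

**Theorem 1 (Equivalence).** *Let $g^t=\nabla\Phi(s^t)+\rho\,[\nabla G(s^t)-\nabla G(s^{t-1})]$. Recurrence (5) is equivalent to*

$$s^{t+1}=\arg\min_{s\in\Delta}\big\{\langle g^t,s-s^t\rangle+\eta^{-1}\mathrm{KL}(s\|s^t)\big\}.\tag{6}$$

*For PR, for ER with $\alpha=0$, and for constant quality, $g^t=\nabla\Phi(s^t)$, so (6) is mirror descent on $\Phi$.*

This recovers Theorems 2–3 and Remark 1 of the source. For PR, neither statement needs $r<1$.

## 4 Global and Local Convergence

We study (5) with the source's indexing. In the *mirror-descent cases* (PR, or ER with $\alpha=0$), it runs for $t\ge t_0:=0$ from any $s^0\in\Delta^\circ$. Here $\rho=0$, and we set $s^{-1}=s^0$ for convenience. In *general ER*, it runs for $t\ge t_0:=1$ from any $s^0,s^1\in\Delta^\circ$.

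Both theorems below rest on the following estimate, which does not require $\Phi$ to be convex. All proofs are in the appendix.

**Lemma 2 (One-step estimate).** *Fix $u\in\Delta$ and let $k_t=\mathrm{KL}(u\|s^t)$. For $t\ge t_0$,*

$$\eta\,[\Phi(s^{t+1})-\Phi(u)]+k_{t+1}\le(1-\eta L)k_t+\eta(1-\rho)D_G(u,s^t)+\eta\rho\,D_G(u,s^{t-1}).\tag{7}$$

### 4.1 Global Convergence for Convex Potentials

**Theorem 2 (Global convergence).** *Let $\Phi$ be convex on $\Delta$. From every interior initialization, under PR or ER, $s^t$ converges to a minimizer of $\Phi$. If the limit is interior, it is the exposure vector of a 2SAME. For every minimizer $s^\star$ and every $T\ge1$:*

- ***Mirror-descent cases.***
$$\Phi(s^T)-\Phi(s^\star)\le\frac{\mathrm{KL}(s^\star\|s^0)}{\eta T}.\tag{8}$$

- ***General ER.*** *With $\widehat s^{\,T}=T^{-1}\sum_{t=1}^Ts^{t+1}$,*
$$\Phi(\widehat s^{\,T})-\Phi(s^\star)\le\frac{1-r}{T}\big[\mathrm{KL}(s^\star\|s^1)+r\,\mathrm{KL}(s^\star\|s^0)\big].\tag{9}$$

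This contains Theorem 4 of the source. That theorem has coefficient $1$ in place of $r$ on the last divergence in (9), and it asserts convergence of the mirror-descent iterates only for strictly convex $\Phi$.

The proof substitutes $D_G\le L\cdot\mathrm{KL}$, which expresses the convexity of $\Phi$, into (7). With $\theta=\eta L\rho$, the result is

$$\boxed{\ \eta\,[\Phi(s^{t+1})-\Phi(u)]+k_{t+1}\le(1-\theta)k_t+\theta k_{t-1}.\ }\tag{10}$$

**Remark 1.** Substituting $\nabla G=L\nabla w-\nabla\Phi$ into (5) explains the shape of (10). For $\theta>0$, the vector $s^{t+1}$ is the normalized geometric mean, with weights $1-\theta$ and $\theta$, of two ordinary mirror descent steps on $\Phi$. The first starts at $s^t$. The second starts at $s^{t-1}$ and has step size exactly $1/L$.

### 4.2 Local Convergence for Non-Convex Potentials

**Theorem 3 (Local convergence).** *Let $s^\sharp\in\Delta^\circ$ be a strict local minimizer of $\Phi$ such that*

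$$D_\Phi(s^\sharp,x)\ge0\quad\text{for all }x\in\Delta^\circ\text{ near }s^\sharp.\tag{11}$$

*From all sufficiently close initializations, $s^t\to s^\sharp$ under PR and ER. In the mirror-descent cases, (8) holds with $s^\sharp$ in place of $s^\star$. If also $\Phi$ is $C^2$ near $s^\sharp$ and its Hessian at $s^\sharp$ is positive definite on $\mathbf 1^\perp$, then $\|s^t-s^\sharp\|_2\le C\sigma^t$ for some $C>0$ and $\sigma\in(0,1)$.*

Condition (11) follows from local convexity. It is also the first of the three inequalities defining the source's $(\gamma,\kappa)$-smooth neighborhoods. Theorem 3 therefore contains both parts of the source's Theorem 5. The other two inequalities and the restriction $\eta\le2\gamma/\kappa^2$ are not needed.

Table 1: The two proofs compared. Numbers in the middle column refer to the source.

| Step | Source | This paper |
|---|---|---|
| Undelayed rate | Bregman smoothness (Lemma 3) and an imported theorem (Theorem 6) | The case $\theta=0$ |
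| Delayed one-step bound | Proximal reformulation and its optimality condition (Proposition 2, Lemma 6) | Sum of three tangent inequalities |
| Lyapunov function | Three divergences of two kinds, with a three-term remainder | $k_t+\theta k_{t-1}$ |
| Convergence of iterates | Midpoint bound (30), boundary limits (31), vanishing successive differences, separate case $A=0$ | The Lyapunov limit $E$ satisfies $E\le\theta E$ |
| Local convergence | Two separate arguments (Lemmas 4–5; Theorem 8, Corollary 1) | The same estimate on a KL ball |

## 5 Conclusion

The delay in equilibrium response adds a single term, $\theta k_{t-1}$, to the usual KL Lyapunov function. With that term, one estimate gives the global and local convergence guarantees for all the dynamics considered. As in the source, the $O(1/T)$ rate for general ER concerns averaged exposures. We do not address whether it also holds for the last iterate.

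## A Derivations for Section 3

### A.1 Proof of Lemma 1

By (1), $s^{t+1}\propto\mu(q^t)^\alpha(\phi^t)^{r+\beta}$. Under PR we have $\phi^t\propto s^tq^t$, so

$$s^{t+1}\propto\mu\,(q^t)^A(s^t)^{r+\beta}.$$

Under ER, use (2) together with the relation $(v^t)^{r+\beta}\propto\mu^r(q^{t-1})^{\alpha r}(s^t)^\beta$, which follows from (1):

$$(s^{t+1})^{1-r}\propto\mu^{1-r}(q^t)^{A-\alpha r}(v^t)^{r+\beta}\propto\mu\,(q^t)^{(1-\rho)A}(q^{t-1})^{\rho A}(s^t)^\beta.$$

Now take logarithms. We have $\nabla w(s)\equiv\log s$ and, for $t\ge1$, $\nabla G(s^t)=\log\mu+A\log q^t$. Also, $1-\eta L$ equals $r+\beta$ for PR and $\eta\beta$ for ER. This gives (5). □

### A.2 Proof of Theorem 1

Recurrence (5) says that $\nabla w(s^{t+1})\equiv\nabla w(s^t)-\eta g^t$, which determines a unique $s^{t+1}\in\Delta^\circ$. On $\Delta$, the objective in (6) then equals $\eta^{-1}\mathrm{KL}(s\|s^{t+1})$ plus a constant, so this point is its only minimizer. In the listed cases, either $\rho=0$ or $\nabla G$ is constant. □

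## B Proofs for Section 4

### B.1 Proof of Lemma 2

Put $z=s^{t+1}$. For $f\in\{w,G\}$ and $x\in\Delta^\circ$, convexity of $f$ gives

$$f(u)-f(z)-\langle\nabla f(x),u-z\rangle=D_f(u,x)-D_f(z,x)\le D_f(u,x).$$

Add the instances $(f,x)=(w,s^t),\,(G,s^t),\,(G,s^{t-1})$ with the weights $1-\eta L,\ \eta(1-\rho),\ \eta\rho$, which are nonnegative by (4). The right side is that of (7).

On the left, the functions add up to $w-\eta\Phi$. By (5), the gradients add up to $\nabla w(z)$ plus a multiple of $\mathbf 1$, and $\langle\mathbf 1,u-z\rangle=0$. The left side is therefore $\eta[\Phi(z)-\Phi(u)]+D_w(u,z)$. □

### B.2 Proof of Theorem 2

**The key inequality.** Since $G$ and $\Phi=Lw-G$ are convex,

$$0\le D_G(u,x)\le L\,\mathrm{KL}(u\|x)\qquad(u\in\Delta,\ x\in\Delta^\circ).\tag{12}$$

Taking $u\ne x$ shows that $L\ge0$, so $\theta=\eta L\rho\in[0,r]$ by (4). Inserting (12) into (7) gives (10).

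Let $u$ be any minimizer; one exists by compactness. With $E_t=k_t+\theta k_{t-1}\ge0$, inequality (10) reads

$$0\le\eta\,[\Phi(s^{t+1})-\Phi(u)]\le E_t-E_{t+1}.$$

Thus $E_t$ is nonincreasing, and

$$\sum_{t=t_0}^{t_0+T-1}[\Phi(s^{t+1})-\Phi(u)]\le\frac{E_{t_0}}{\eta}.\tag{13}$$

**Rates.** For general ER, (13), Jensen's inequality and $\theta\le r$ give (9). In the mirror-descent cases, $\rho=\theta=0$, and (7) with comparison point $s^t$ gives $\Phi(s^{t+1})\le\Phi(s^t)$. The last summand in (13) is then the smallest, which proves (8).

**Convergence.** By (13), $\Phi(s^t)\to\min\Phi$. Hence a subsequence of $(s^t)$ converges to a minimizer $\bar s$. Take $u=\bar s$. Along this subsequence,

$$k_t=\sum_{j:\,\bar s_j>0}\bar s_j\log(\bar s_j/s_j^t)\to0,$$

whether or not $\bar s$ is interior. Let $E=\lim_tE_t\ge0$. Passing to the limit in $E_t\le k_t+\theta E_{t-1}$ along the subsequence gives $E\le\theta E$, so $E=0$. Since $k_t\le E_t$, Pinsker's inequality shows that the whole sequence converges to $\bar s$.

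**Equilibrium.** Suppose $\bar s\in\Delta^\circ$, and put $q_j=\zeta_j(\bar s_j)$. The limit of (5) is $\nabla\Phi(\bar s)\equiv0$, that is, $\bar s\propto\mu q^A\bar s^{\,r+\beta}$. Define $\phi,v\in\Delta^\circ$ by $\phi\propto\bar sq$ and $v\propto\mu q^\alpha\phi^\beta$. Then $v\phi^r\propto\mu q^A\bar s^{\,r+\beta}\propto\bar s$, so (1) holds. Consequently $\phi\propto vq\phi^r$, which is the fixed-point condition for both rules in (2). □

### B.3 Proof of Theorem 3

Take $u=s^\sharp$. Choose a closed ball $N\subset\Delta^\circ$ about $u$, relative to $\Delta$, on which (11) holds and $u$ is the only minimizer. Then (12) holds for this $u$ and all $x\in N$. As before, $\theta\in[0,r]$, and (10) holds whenever $s^t,s^{t-1}\in N$.

**Invariance.** The update $(s^t,s^{t-1})\mapsto s^{t+1}$ is continuous. It sends $(u,u)$ to $u$, because $\nabla\Phi(u)\equiv0$. By Pinsker's inequality, we can therefore choose $\delta>0$ so that the neighborhood

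$$K=\{x\in\Delta^\circ:\mathrm{KL}(u\|x)\le\delta\}$$

lies in $N$ and the update maps $K\times K$ into $N$. If $s^t,s^{t-1}\in K$, then $\Phi(s^{t+1})\ge\Phi(u)$, and (10) gives $k_{t+1}\le\delta$. So a trajectory initialized in $K$ stays in $K$.

**Convergence.** For such a trajectory, (13) and (8) follow as in B.2. In particular, $\Phi(s^t)\to\Phi(u)$. Since $u$ is the only minimizer on the compact set $N$, we get $s^t\to u$.

**Geometric rate.** Under the Hessian assumption, Taylor's theorem lets us choose $N$ so that $D_\Phi(u,x)\ge c\|u-x\|_2^2$ on $N$ for some $c>0$. The inequality $\log y\le y-1$ gives $\mathrm{KL}(u\|x)\le\sum_j(u_j-x_j)^2/x_j$, and the coordinates $x_j$ are bounded away from zero on $N$. Hence $D_\Phi(u,x)\ge\varepsilon\,\mathrm{KL}(u\|x)$ on $N$ for some $\varepsilon\in(0,1/\eta)$, and so

$$0\le D_G(u,x)\le(L-\varepsilon)\,\mathrm{KL}(u\|x)\qquad(x\in N).$$

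In particular, $L-\varepsilon\ge0$. Inserting this bound into (7) and dropping the nonnegative gap yields

$$k_{t+1}\le(1-\eta\varepsilon)\max\{k_t,k_{t-1}\}.$$

With $\sigma=(1-\eta\varepsilon)^{1/4}$, induction gives $k_t\le C'\sigma^{2t}$ for some $C'>0$. Pinsker's inequality then gives $\|s^t-u\|_2\le\sqrt{2C'}\,\sigma^t$. □
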